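\documentclass[10pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Hardness of Decentralized Multi-Agent Policy Evaluation under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits decentralized policy evaluation with private rewards and at most $f$ Byzantine agents. Hairi, Fang, Zhang, Velasquez and Liu showed that the set $\cN$ of normal agents cannot learn the value of its uniformly averaged reward. Their main theorem adds that, if weighted averages are allowed, no algorithm can guarantee more than $|\cN|-f$ positive weights. We prove both statements with one argument of a few lines, based on a run in which $f$ agents share one reward function and all other rewards are zero. The argument needs no lemma and covers every actual number of faults and every feature map. It also avoids a step of the original proof that fails for features of mean zero. Finally, we give an elementary proof of the accompanying consensus theorem for trimmed-mean temporal difference learning, with no reduced graphs or matrix products.
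\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), $n$ agents act in a shared environment and each collects a private reward \cite{Zhang18}. When there is no server, an agent can learn about the rewards of the others only from their messages. A basic task is policy evaluation, in which the agents must agree on the value of a fixed policy for the team's average reward.

Suppose that as many as $f$ agents are Byzantine, so that their messages are arbitrary. The normal agents, forming a set $\cN$, may then try to evaluate
\begin{equation}\label{eq:value}
V_\alpha(s)=\E\bigg[\sum_{t=0}^{\infty}\gamma^t\sum_{i\in\cN}\alpha_i r^i(s_t,a_t)\,\bigg|\,s_0=s\bigg]
\end{equation}
for a probability vector $\alpha$ on $\cN$. Hairi et al.\ \cite{Hairi24} showed that uniform weights are out of reach, and that no algorithm can even guarantee more than $|\cN|-f$ positive weights.

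Their proofs assign increasing constant rewards to the agents. For the bound on the weights, they confine the limit to two intervals, intersect these, and solve the resulting equation for $\alpha$. We show that none of this is needed. If only $f$ agents have a nonzero reward, the limit must be zero, because those $f$ agents could all be Byzantine. When they are in fact normal, a zero limit gives them zero weight.

This paper makes three contributions.
\begin{itemize}
\item We prove both impossibility theorems of \cite{Hairi24} (Theorems~\ref{thm:uniform} and~\ref{thm:main}) from a single run. The complete proof is Section~\ref{sec:mainproof}.
\item We observe that the same argument, applied once per feature direction, lowers the bound to $|\cN|-pf$ for features of rank $p$ (Proposition~\ref{prop:rank}).
\item We reduce the consensus theorem of \cite{Hairi24} (Theorem~\ref{thm:consensus}) to one scalar recursion.
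\end{itemize}
The first contribution does not depend on the other two, and no proof relies on a cited result.

\section{Related work}

\subsection{Fault-free policy evaluation}
Temporal difference (TD) learning is due to Sutton \cite{Sutton88}. Tsitsiklis and Van Roy \cite{TV97} analyzed it under linear function approximation. Decentralized versions with private rewards are studied in \cite{Zhang18,Doan19}.

\subsection{Distributed Learning with Byzantine Agents}
Su and Vaidya \cite{SV15} established the bound $|\cN|-f$ for scalar convex optimization and showed that it is attained there. Hairi et al.\ \cite{Hairi24}, the work closest to ours, adapted their approach to policy evaluation. We keep the standard indistinguishability principle used in that proof: a Byzantine agent that obeys the algorithm looks like a normal one.

The input pattern that we use is also known. Farhadkhani et al.\ \cite[Proposition~2]{FGGPS22} give $f$ ones and $n-f$ zeros to an aggregation rule to bound its distance from the honest mean from below. Related bounds appear in \cite{KHJ22,CZH25,MC27}. Our observation is that this pattern also settles the number of positive weights, for arbitrary interactive algorithms and every number of faults. Proposition~\ref{prop:rank} adapts the basis-vector instance of Vaidya and Garg \cite[Theorem~1]{VG13}, who showed that Byzantine vector consensus in dimension $d$ requires $n>(d+1)f$.

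On the positive side, Wu et al.\ \cite{Wu20} analyze decentralized TD learning with trimmed means. Lee and Panagou \cite{LP26} recover the attack-free limit under a weaker adversary that corrupts only links. The consensus proof in \cite{Hairi24} rests on Vaidya's matrix representation of trimming \cite{Vaidya12}. Ours returns to the older method of Dolev et al.\ \cite{DLPSW86}, which tracks the range of the normal values; see \cite{Jungle} for its use in learning. Comparing the trimmed lists through a common middle value is a standard device in approximate agreement.

\section{Byzantine Policy Evaluation in Multi-Agent Reinforcement Learning}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf{1}\{\cdot\}$ for an indicator.

{\bf 1) System model:}
We use the model of \cite{Hairi24}.

\begin{definition}[Networked Multi-Agent MDP]
There are $n$ agents joined by a complete graph. All of them observe a state $s_t$ in a finite set $\mathcal{S}$. Agent $i$ draws an action from a fixed policy $\pi^i(\cdot|s_t)$. Given the joint action $a_t$, it receives the private reward $r^i_{t+1}=r^i(s_t,a_t)$, and the next state is drawn from $P(\cdot|s_t,a_t)$. The joint policy is $\pi=\prod_i\pi^i$ and the discount factor is $\gamma\in(0,1)$.
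\end{definition}

\begin{definition}[Byzantine Execution]\label{def:exec}
An \emph{algorithm} gives each agent a rule, possibly randomized, for computing its messages and its parameter $w^i_t$ from its own rewards, the observed states and actions, and the messages it has received. An \emph{execution} is specified by the reward functions, a set $\cF\subseteq[n]$ with $|\cF|\le f$, and an arbitrary way for the agents in $\cF$ to choose their messages. The agents in $\cN=[n]\setminus\cF$ follow the algorithm and are told neither $\cF$ nor $|\cF|$. All agents, including those in $\cF$, act according to $\pi$.
\end{definition}

{\bf 2) Technical assumptions:}
The assumptions are also those of \cite{Hairi24}.

\begin{assumption}\label{ass:chain}
Under $\pi$ the state chain is irreducible and aperiodic. Its stationary distribution $d_\pi$ is therefore positive at every state.
\end{assumption}
\begin{assumption}\label{ass:reward}
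All rewards satisfy $|r^i(s,a)|\le r_{\max}$, where $r_{\max}>0$.
\end{assumption}
\begin{assumption}\label{ass:features}
Values are approximated by $\phi(s)^Tw$, where $\phi(s)\in\mathbb{R}^d$ and $\|\phi(s)\|\le1$. The matrix $\Phi$ with rows $\phi(s)^T$ has full rank.
\end{assumption}
\begin{assumption}\label{ass:n}
$n\ge3f+1$.
\end{assumption}

Throughout, $n$, $f$, the dynamics, the policy and the features are arbitrary but fixed, subject to these assumptions. An algorithm may depend on all of them.

\section{General results in Byzantine faulty multi-agent policy evaluation}\label{sec:results}
A \emph{weight vector} is a family $(\alpha_i)_{i\in\cN}$ of nonnegative numbers with sum $1$. As in \cite{Hairi24}, its target is
\begin{equation}\label{eq:target}
w^*_\alpha=\E_{s\sim d_\pi,\,a\sim\pi(\cdot|s)}\Big[\phi(s)\sum_{i\in\cN}\alpha_i r^i(s,a)\Big].
\end{equation}
An execution \emph{attains} $\alpha$ if $\E\|w^i_t-w^*_\alpha\|^2\to0$ for every $i\in\cN$. We keep the numbering of problems and theorems from \cite{Hairi24}.

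{\bf 1) Byzantine-free problem:}
\begin{problem}
For $f=0$, attain the weights $\alpha_i=1/n$ in every execution.
\end{problem}

{\bf 2) Byzantine faulty problems:}
From now on $f>0$.
\begin{problem}\label{pro:uniform}
In every execution, attain the weights $\alpha_i=1/|\cN|$.
\end{problem}
\begin{problem}\label{pro:weighted}
In every execution, attain some weight vector, which may depend on the execution.
\end{problem}
\begin{problem}[$(\nu,\xi)$-admissibility]\label{pro:adm}
In every execution, attain some weight vector with $\alpha_i\ge\xi$ for at least $\nu$ agents.
\end{problem}
The parameters $\nu$ and $\xi$ may depend on $|\cN|$. A solution of Problem~\ref{pro:uniform} or~\ref{pro:adm} is in particular a solution of Problem~\ref{pro:weighted}.

{\bf 3) Main theoretical results:}
\begin{theorem}[\cite{Hairi24}]\label{thm:uniform}
No algorithm solves Problem~\ref{pro:uniform}.
\end{theorem}

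\begin{theorem}[\cite{Hairi24}]\label{thm:main}
No algorithm solves Problem~\ref{pro:adm} with $\xi>0$ and $\nu>|\cN|-f$. More precisely, suppose that an algorithm solves Problem~\ref{pro:weighted}, and let $0\le q\le f$. Then it has an execution with $|\cF|=q$ in which every attained weight vector has at most $|\cN|-f$ positive entries.
\end{theorem}

With more features, more weights are lost.

\begin{proposition}\label{prop:rank}
Let $p=\operatorname{rank}\Phi$. The bound $|\cN|-f$ in Theorem~\ref{thm:main} can be replaced by $\max\{0,|\cN|-pf\}$. In particular, no algorithm solves Problem~\ref{pro:weighted} when $n\le(p+1)f$.
\end{proposition}

\section{Byzantine-tolerant Decentralized Temporal Difference Learning}
This section recalls the BDTD algorithm of \cite{Hairi24}, which is defined for scalar features ($d=1$). Let $\Pi$ be the projection onto $[-R,R]$. We allow any radius $R\in(0,\infty]$, where $R=\infty$ means that there is no projection.

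{\bf 1) Behavior of Byzantine agents:}
In each round a Byzantine agent may send any value, and may send different values to different recipients. A missing value is replaced by a default.

{\bf 2) Trimmed mean subroutine:}
\begin{definition}[$g$-Trimmed Mean]
Sort a list of more than $2g$ real numbers, delete its first $g$ and last $g$ entries, and average the rest.
\end{definition}

{\bf 3) Policy evaluation for normal agents:}
Normal agent $i$ starts from any $w^i_0\in[-R,R]$ and performs the following steps in round $k$.\footnote{The condition on $w^i_0$ serves only to keep Step 2 from discarding a normal agent. If nobody is discarded in round $0$, the proof applies to arbitrary initial values.}
\begin{enumerate}
\item Send $w^i_k$ to all agents, and list one value from each agent, itself included.
\item Discard senders whose values have fallen outside $[-R,R]$. If $e$ senders are discarded, let $\tilde w^i_k$ be the $(f-e)$-trimmed mean of the remaining list.
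\item Act according to $\pi^i$, observe $s_{k+1}$ and $r^i_{k+1}$, and set
\begin{equation}\label{eq:update}
\delta^i_k=r^i_{k+1}+\big(\gamma\phi(s_{k+1})-\phi(s_k)\big)w^i_k,
\qquad
w^i_{k+1}=\Pi\big(\tilde w^i_k+\eta_k\delta^i_k\phi(s_k)\big).
\end{equation}
\end{enumerate}
The step sizes $\eta_k\ge0$ in \cite{Hairi24} satisfy $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. We need only $\eta_k\to0$.

{\bf 4) Main theoretical result for BDTD:}
Let $\bar w_k$ be the mean of $w^i_k$ over $i\in\cN$.
\begin{theorem}[\cite{Hairi24}]\label{thm:consensus}
On every sample path of every execution of BDTD, $|w^i_k-\bar w_k|\to0$ for all $i\in\cN$.
\end{theorem}
The proof is in the Appendix.

\section{Proofs for Theorems in Section~\ref{sec:results}}

\subsection{Proof of Theorems~\ref{thm:uniform} and~\ref{thm:main}}\label{sec:mainproof}
\begin{proof}
Take an algorithm that solves Problem~\ref{pro:weighted}. Choose a state $x$ with $\phi(x)\ne0$, so that $v=r_{\max}d_\pi(x)\phi(x)\neq0$. Give agents $1,\dots,f$ the reward $r_{\max}\mathbf{1}\{s=x\}$, give the others the reward $0$, and let all $n$ agents follow the algorithm. Byzantine agents are free to follow the algorithm, so this one run is an execution for every choice of $\cF$ with $|\cF|\le f$.

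Take $\cF=[f]$. All normal rewards are zero, so $w^{f+1}_t\to0$.

Now take $\cF$ to be the last $q$ agents. Agents $1,\dots,f+1$ are normal, since $n-q>f$. So if $\alpha$ is attained, the same sequence $w^{f+1}_t$ tends to
\[
w^*_\alpha=(\alpha_1+\dots+\alpha_f)\,v .
\]
Limits are unique, $v\ne0$ and the weights are nonnegative. Hence $\alpha_1=\dots=\alpha_f=0$. At most $|\cN|-f$ weights are positive, which proves Theorem~\ref{thm:main}. In particular $\alpha$ is not uniform, which proves Theorem~\ref{thm:uniform}.
\end{proof}

\subsection{Remarks on the Proof}
{\bf 1) Scope:}
The proof does not use the communication graph, and it needs only $n\ge2f+1$ and convergence in probability. From \eqref{eq:target} it uses only that the target is linear in the reward and nonzero for the reward $\mathbf{1}\{s=x\}$. It therefore applies equally to the value function \eqref{eq:value}. It also applies to the usual TD fixed point $A^{-1}w^*_\alpha$ whenever $A=\E[\phi(s_t)(\phi(s_t)-\gamma\phi(s_{t+1}))^T]$, with $s_t\sim d_\pi$, is invertible.

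{\bf 2) Comparison with the earlier proof:}
In \cite{Hairi24}, Theorem~\ref{thm:uniform} has its own instance, with $n$ reward levels. Theorem~\ref{thm:main} has a further instance for each $q$, with $f+q+1$ levels. There the limit is bounded from above in one execution and from below in another, and an equation in the weights is then solved. Here one instance serves both theorems and all $q$. The first choice of $\cF$ alone determines the limit, and the weights are read off directly.

The rewards in \cite{Hairi24} are constant in the state, so both proofs there need $\E_{s\sim d_\pi}[\phi(s)]\ne0$. This is inferred from full rank, but it does not follow. Two states with all transition probabilities $1/2$ and features $+1$ and $-1$ satisfy Assumptions~\ref{ass:chain} and~\ref{ass:features}, yet every constant reward has target $0$. Rewarding a single state makes that step unnecessary.

\subsection{Proof of Proposition~\ref{prop:rank}}
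\begin{proof}
Take an algorithm that solves Problem~\ref{pro:weighted}, and fix $\cF$ with $|\cF|=q$. Choose states $x_1,\dots,x_p$ with linearly independent features. The vectors $v_j=r_{\max}d_\pi(x_j)\phi(x_j)$ are then independent too. Choose disjoint, possibly empty, sets $B_1,\dots,B_p\subseteq\cN$ of size at most $f$ that together contain $\min\{|\cN|,pf\}$ agents. Give the agents in $B_j$ the reward $r_{\max}\mathbf{1}\{s=x_j\}$, give all others the reward $0$, and let everyone follow the algorithm.

If $\alpha$ is attained, the agents outside $\cF$ converge to
\[
w^*_\alpha=\sum_{j=1}^p\Big(\sum_{i\in B_j}\alpha_i\Big)v_j .
\]
For each $j$, the run is also an execution with Byzantine set $B_j$. So the agents outside $B_j$ converge to a point in the span of $\{v_l:l\ne j\}$. Since $n>2f$, some agent lies outside both $\cF$ and $B_j$, so the two limits agree. By independence, $\alpha$ vanishes on $B_j$. This gives the bound.

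If $n\le(p+1)f$ and $q=f$, then $|\cN|\le pf$ and all weights vanish, contradicting $\sum_i\alpha_i=1$.
\end{proof}

\section{Conclusion}
Both impossibility theorems of \cite{Hairi24} follow from one run in which only $f$ agents are rewarded. Those agents might be Byzantine, so they must be ignored even when they are normal. The argument holds for every feature map and can be repeated in each independent feature direction. The consensus theorem for BDTD follows from the contraction of the range of the normal parameters, with or without projection.

\appendix

\subsection{Consensus Derivation for Theorem~\ref{thm:consensus}}
Let $D_k=\max_{i,j\in\cN}|w^i_k-w^j_k|$. The following lemma is a form of the classical range contraction \cite{DLPSW86} that allows different agents to discard different senders.

\begin{lemma}\label{lem:range}
For all $i,j\in\cN$ and all $k$, we have $|\tilde w^i_k-\tilde w^j_k|\le(1-1/n)D_k$.
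\end{lemma}
\begin{proof}
Let $m$ and $M$ be the least and greatest normal values in round $k$, and let $\mu$ be the $(f+1)$-th smallest. Since $|\cN|\ge2f+1$, at least $f+1$ normal values are $\le\mu$ and at least $f+1$ are $\ge\mu$.

Fix a normal agent $i$. Normal values lie in $[-R,R]$, so the $e$ senders it discards are Byzantine. Its list thus consists of all the normal values and at most $g=f-e$ others. After $g$ entries are deleted from each end, all remaining entries lie in $[m,M]$. Since $g\le f$, the smallest of them is $\le\mu$ and the largest is $\ge\mu$. Each has weight at least $1/n$ in the average, so
\[
m+\frac{\mu-m}{n}\;\le\;\tilde w^i_k\;\le\;M-\frac{M-\mu}{n}.
\]
This interval does not depend on $i$ and has length $(1-1/n)D_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consensus}}
\begin{proof}
All agents see the same states, so \eqref{eq:update} and Assumptions~\ref{ass:reward} and~\ref{ass:features} give $|\delta^i_k-\delta^j_k|\le2r_{\max}+2D_k$ for $i,j\in\cN$. The projection does not increase distances. By Lemma~\ref{lem:range},
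\[
D_{k+1}\le\Big(1-\frac1n\Big)D_k+2\eta_k\,(r_{\max}+D_k).
\]
Fix $0<\varepsilon\le1/(4n)$. For all large $k$ we have $\eta_k\le\varepsilon$, and hence
\[
D_{k+1}\le\Big(1-\frac1{2n}\Big)D_k+2\varepsilon r_{\max}.
\]
Iterating gives $\limsup_k D_k\le4n\varepsilon r_{\max}$. As $\varepsilon$ is arbitrarily small, $|w^i_k-\bar w_k|\le D_k\to0$.
\end{proof}

\end{document}
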